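\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newtheorem{algo}{Algorithm}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}

\title{\bf The optimal residual rate for pseudo-convex-pseudo-concave
minimax problems in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimality conditions of a pseudo-convex-pseudo-concave minimax problem
form a variational inequality which need not be pseudo-monotone and need not
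have a Minty solution. The convergence theory of Tseng's
forward-backward-forward method therefore does not cover it. We show that its
residual can nevertheless be reduced as fast as in the convex-concave case.
Assume that, up to distance $\rho\in(0,+\infty]$ from the feasible sets, the
objective is pseudo-convex-pseudo-concave and has an $L$-Lipschitz gradient,
and that a saddle point lies within distance $D$ of the starting point. We give
a deterministic method which finds a point with residual at most $\varepsilon$,
and with objective value within $\varepsilon D$ of the saddle value, using
$O\big(1+LD/\varepsilon+(D/\rho)^2\log(2+D/\rho)\big)$ evaluations of the
objective and its gradient. The method also projects onto intersections of the
feasible sets with at most two balls. For deterministic methods the term
$LD/\varepsilon$ is optimal already on bilinear problems, and a term of order
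$(D/\rho)^2$ is necessary for the estimate of the value. We also obtain linear
convergence under quadratic growth when $\rho\ge D$.
\end{abstract}

\section{Introduction and preliminaries}

This paper deals with the minimax problem
\begin{equation}\label{minimax}
\min_{x\in X}\max_{y\in Y}f(x,y),
\end{equation}
where $X$ and $Y$ are nonempty, convex and closed subsets of real Hilbert
spaces $H_1$ and $H_2$, and $f$ has an $L$-Lipschitz gradient. Put
$H=H_1\times H_2$, $C=X\times Y$ and $F=(\nabla_xf,-\nabla_yf)$. The
first-order conditions of \eqref{minimax} form the variational inequality:

Find $w^*\in C$ such that
\begin{equation}\label{VI}
\ip{F(w^*)}{w-w^*}\ge0\quad\forall w\in C.
\end{equation}
We measure the quality of a point $w\in C$ by its \emph{residual}
$\res(w):=\dist(0,F(w)+N_C(w))$, where $N_C$ is the normal cone. Without
constraints this is $\|\nabla f(w)\|$.

A standard method for \eqref{VI} is the forward-backward-forward algorithm of
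Tseng \cite{Tseng},
$$
\begin{cases}
\bar w_n=P_C(w_n-\lambda F(w_n))\\
w_{n+1}=\bar w_n+\lambda(F(w_n)-F(\bar w_n))
\end{cases}\qquad\forall n\ge0,
$$
where $P_C$ is the projection onto $C$. Bo\c t, Csetnek and Vuong \cite{BCV}
extended its convergence theory to pseudo-monotone operators. For such
operators and $\lambda=1/(2L)$, summing the estimate in
\cite[Proposition 3.1]{BCV} gives residual $\varepsilon$ within
$O(L^2D^2/\varepsilon^2)$ iterations, where $D$ is the initial distance to a
solution. They applied the method to pseudo-convex and fractional programming,
and proposed minimax problems as the next subject of study.

The convex-concave case is now well understood. The ergodic duality gap is
$O(1/n)$ for the extragradient method \cite{Nemirovski} and for Tseng's method
\cite{BSCB}. Anchored methods reach residual $\varepsilon$ with
$O(LD/\varepsilon)$ evaluations, which is optimal \cite{YoonRyu}; see
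\cite{Diakonikolas} for an earlier bound with a logarithmic factor. This rate
extends to negatively comonotone operators \cite{LeeKim,COZ}. Under Minty and
weak Minty conditions, extragradient-type methods give $O(\varepsilon^{-2})$
\cite{DangLan,DDJ,Pethick}. For general nonconvex-nonconcave functions,
exponentially many evaluations are necessary \cite{BCCH}.

The two themes of \cite{BCV} meet in functions which are pseudo-convex in $x$
and pseudo-concave in $y$. For these functions the solutions of \eqref{VI} are
exactly the saddle points, and saddle points exist on bounded sets by Sion's
theorem \cite{Sion}. However, $F$ need not be pseudo-monotone. Even the Minty
condition fails for some of von Neumann's ratio games, as Daskalakis, Foster
and Golowich showed \cite{DFG}; see also Example \ref{ex}. The rates in
\cite{DFG} use a two-sided gradient dominance condition, and the rates which
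accompany the geodesic Sion theorem in \cite{ZZS} use convexity-concavity.

In this paper we prove that $O(LD/\varepsilon)$ evaluations suffice for this
class when pseudo-convexity and pseudo-concavity hold on the whole space. If
they hold only up to distance $\rho$ from the feasible sets, we pay an additive
term $O((D/\rho)^2\log(2+D/\rho))$, which does not depend on $\varepsilon$
(Theorem \ref{main}). The bound is independent of the dimension and contains no
logarithm of $1/\varepsilon$. It needs neither a Minty condition nor weak
continuity of $F$. We are not aware of an earlier $O(1/\varepsilon)$ residual
bound for this class. Note that the usual passage from a duality gap $\eta$ to
a residual $O(\sqrt{L\eta})$ would turn even an $O(1/\eta)$ bound for the gap
into only $O(\varepsilon^{-2})$.

In Section \ref{sec:lower} we show that $LD/\varepsilon$ is the optimal order
for deterministic methods, and that a term of order $(D/\rho)^2$ is needed for
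our accompanying estimate of the objective value. Thus the distinction made in
\cite[Theorems 3.1 and 3.2]{BCV} between hypotheses on $H$ and hypotheses on
$C$ has a quantitative counterpart.

Several ingredients have precedents. Normalized gradient steps, analysed through
a ball contained in a sublevel set, are due to Nesterov \cite{Nesterov}; see
also \cite{Kiwiel}. Selecting a step by comparing a function value with a
threshold goes back to Polyak \cite{Polyak}, and letting the losing player move
faster appears in \cite{BowlingVeloso}. Our outer loop is related in spirit to
recursive regularization for convex and convex-concave problems
\cite{AllenZhu,ChenLuo,LOZ}. Adding a quadratic term destroys pseudo-convexity,
so we restrict the players to balls instead.

We end the section with the notions and facts that we shall use.

\begin{Definition}
A differentiable function $h$ on an open convex set $E$ is \emph{pseudo-convex}
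if for all $x,p\in E$
\begin{equation}\label{pc}
h(p)<h(x)\ \Rightarrow\ \ip{\nabla h(x)}{p-x}<0.
\end{equation}
It is \emph{pseudo-concave} if $-h$ is pseudo-convex.
\end{Definition}

For $\rho\in(0,+\infty]$ let $X_\rho=\{x:\dist(x,X)<\rho\}$, and define
$Y_\rho$ likewise. The following assumptions are in force until the end of
Section \ref{sec:alg}.
\begin{itemize}
\item[(A1)] $f$ is Fr\'echet differentiable on $X_\rho\times Y_\rho$, and
$\nabla f$ is Lipschitz continuous there with constant $L>0$.
\item[(A2)] $f(\cdot,y)$ is pseudo-convex on $X_\rho$ for every $y\in Y$, and
$f(x,\cdot)$ is pseudo-concave on $Y_\rho$ for every $x\in X$.
\item[(A3)] We are given $(x_0,y_0)\in C$ and $D>0$ such that some saddle point
$(x^*,y^*)$ of \eqref{minimax} satisfies $\|x^*-x_0\|\le D$ and
$\|y^*-y_0\|\le D$. We put $v^*=f(x^*,y^*)$.
\end{itemize}
An \emph{evaluation} returns $f$ and $\nabla f$ at one point. All constants
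hidden in $O(\cdot)$ are absolute. We write $\BB(a,r)$ for a closed ball, and
set $X(a,r)=X\cap\BB(a,r)$ and $Y(b,r)=Y\cap\BB(b,r)$.

Assumption (A1) gives
\begin{equation}\label{taylor}
|f(w')-f(w)-\ip{\nabla f(w)}{w'-w}|\le\tfrac L2\|w'-w\|^2
\quad\forall w,w'\in X_\rho\times Y_\rho.
\end{equation}
The projection onto a nonempty, convex and closed set $A$ satisfies
\begin{equation}\label{proj}
\ip{x-P_A(x)}{p-P_A(x)}\le0\quad\forall p\in A.
\end{equation}
We call $(A,B)$ a \emph{subgame} if $A\subseteq X$ and $B\subseteq Y$ are
nonempty, convex, closed and bounded. Such sets are weakly compact. A
pseudo-convex function is quasi-convex (apply \cite{Mangasarian} on segments)
and continuous, hence weakly lower semicontinuous on them. Sion's theorem
\cite{Sion}, applied in the weak topologies, therefore gives the following.

\begin{Proposition}\label{sion}
For every subgame $(A,B)$,
$$
V(A,B):=\min_{x\in A}\max_{y\in B}f(x,y)=\max_{y\in B}\min_{x\in A}f(x,y),
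$$
and all extrema are attained.
\end{Proposition}

With respect to inclusion, $V$ is nonincreasing in $A$ and nondecreasing in $B$.

\section{A switching scheme of forward-backward-forward type}\label{sec:switch}

In this section we construct an iteration in which only one player moves,
namely the one who is losing relative to a given level $c$. We fix
$\sigma\in(0,\rho)$ and put
$$
\delta:=L\sigma^2.
$$

We first describe one move. Let $h:X_\rho\to\R$ be differentiable, $x\in X$ and
$h(x)\ge c$. We define a vector $d=d(h,x,c)$ as follows. If $\nabla h(x)=0$,
then $d=0$. Otherwise put
$$
\nu=\frac{\nabla h(x)}{\|\nabla h(x)\|},\qquad
\tau=\min\Big\{\frac\sigma2,\frac{h(x)-c+\delta}{\|\nabla h(x)\|}\Big\},\qquad
z=x-\tau\nu.
$$
If $\nabla h(z)=0$, then again $d=0$. Otherwise put
$\nu'=\nabla h(z)/\|\nabla h(z)\|$ and
$$
d=\frac{1}{4L}\nabla h(z)\quad\text{if }\tau<\frac\sigma2,\qquad\qquad
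d=\frac\sigma8(\nu+\nu')\quad\text{if }\tau=\frac\sigma2.
$$
The point $z$ may be infeasible, but it lies in $X_\rho$. The next lemma shows
that the move makes a fixed amount of progress, however small the gradient is.

\begin{Lemma}\label{move}
Let $h$ be pseudo-convex with $L$-Lipschitz gradient on $X_\rho$. Let
$A\subseteq X$ be convex and closed, $x\in A$, and
\begin{equation}\label{above}
h(x')+L\|x'-x\|^2\ge c\quad\forall x'\in A.
\end{equation}
Put $x^+=P_A(x-d(h,x,c))$. If $p\in X$ satisfies $h(p)\le c-2\delta$, and
$x^++t(p-x^+)\in A$ for some $t>0$, then
$$
\|x^+-p\|^2\le\|x-p\|^2-\frac{\sigma^2}{16}.
$$
\end{Lemma}

\begin{proof}
Since $h(p)<c\le h(x)$, \eqref{pc} gives $\nabla h(x)\ne0$. We have
$h(x)-\tau\|\nabla h(x)\|\ge c-\delta$, with equality if $\tau<\sigma/2$. As
$L\tau^2/2\le\delta/8$, it follows that
\begin{equation}\label{hz}
h(z)\ge c-\tfrac98\delta,\qquad\text{and}\qquad
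h(z)\le c-\tfrac78\delta\ \text{ if }\tau<\sigma/2.
\end{equation}
In particular $h(p)<h(z)$. Hence $\nabla h(z)\neq0$ and
\begin{equation}\label{cuts}
\ip{\nu}{x-p}>0,\qquad\ip{\nu'}{z-p}>0.
\end{equation}
We claim that
\begin{equation}\label{key}
2\ip{d}{x^+-p}+\|x^+-x\|^2\ge\sigma^2/16.
\end{equation}

Suppose first that $\tau<\sigma/2$. Then
$\frac L2\|x^+-z\|^2\le L\|x^+-x\|^2+\delta/4$. Using \eqref{cuts}, the
Lipschitz continuity of $\nabla h$, \eqref{above} and \eqref{hz}, we get
\begin{align*}
\ip{\nabla h(z)}{x^+-p}\ge\ip{\nabla h(z)}{x^+-z}
&\ge h(x^+)-h(z)-\tfrac L2\|x^+-z\|^2\\
&\ge\tfrac58\delta-2L\|x^+-x\|^2.
\end{align*}
Division by $2L$ gives \eqref{key}.

Suppose now that $\tau=\sigma/2$, and put $\Delta=\|\nu-\nu'\|\in[0,2]$. We show
that
\begin{equation}\label{margin}
\ip{\nu}{x-p}+\ip{\nu'}{z-p}\ge\sigma\Delta/2.
\end{equation}
For $\Delta=0$ this follows from \eqref{cuts}. Otherwise let
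$\xi=\sigma(\nu-\nu')/\Delta$. Then $p\pm\xi\in X_\rho$ and
$\ip{\nu}{\xi}=-\ip{\nu'}{\xi}=\sigma\Delta/2$. If
$\ip{\nabla h(p)}{\xi}\le0$, then $h(p+\xi)\le c-\frac32\delta<h(x)$, and
\eqref{pc} gives $\ip{\nu}{x-p}>\sigma\Delta/2$. If
$\ip{\nabla h(p)}{\xi}>0$, then $h(p-\xi)\le c-\frac32\delta<h(z)$, and
\eqref{pc} gives $\ip{\nu'}{z-p}>\sigma\Delta/2$. Together with \eqref{cuts},
this proves \eqref{margin}.

Since $\ip{\nu'}{x-z}=\frac\sigma2(1-\Delta^2/2)$, we deduce
$$
\ip{\nu+\nu'}{x-p}\ge\tfrac\sigma2\big(1+\Delta-\Delta^2/2\big)\ge\tfrac\sigma2.
$$
As $\|d\|\le\sigma/4$, the left-hand side of \eqref{key} equals
$$
2\ip{d}{x-p}+\|x^+-x+d\|^2-\|d\|^2\ge\sigma^2/8-\sigma^2/16.
$$
So \eqref{key} holds in both cases. Finally,
$$
\|x^+-p\|^2=\|x-p\|^2-\|x^+-x\|^2-2\ip{d}{x^+-p}+2\ip{x-d-x^+}{p-x^+}.
$$
The last term is nonpositive by \eqref{proj}, applied to the point
$x^++t(p-x^+)$ of $A$. The conclusion follows from \eqref{key}.
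\end{proof}

The same construction and the same lemma apply on $Y_\rho$. To decide who moves
we use a forward-backward step. For a subgame $(A,B)$ and
$w=(x,y)\in A\times B$, put $(\bar x,\bar y)=P_{A\times B}(w-F(w)/L)$ and
\begin{equation}\label{m}
m=f(w)+\ip{\nabla_xf(w)}{\bar x-x}+\tfrac L2\|\bar x-x\|^2
+\ip{\nabla_yf(w)}{\bar y-y}-\tfrac L2\|\bar y-y\|^2.
\end{equation}

\begin{Lemma}\label{predict}
For all $x'\in A$ and $y'\in B$,
$$
f(\bar x,y')-L\|y'-y\|^2\le m\le f(x',\bar y)+L\|x'-x\|^2.
$$
\end{Lemma}

\begin{proof}
The point $\bar x$ minimizes $\ip{\nabla_xf(w)}{\cdot-x}+\frac L2\|\cdot-x\|^2$
over $A$. Hence the right-hand side of \eqref{m} does not decrease when
$\bar x$ is replaced by $x'$. By \eqref{taylor} with $w'=(x',\bar y)$, the
resulting expression is at most $f(x',\bar y)+L\|x'-x\|^2$. The other
inequality is symmetric.
\end{proof}

\begin{algo}\label{switch}
\textbf{Initialization:} Choose a subgame $(A,B)$, a level $c\in\R$, a
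parameter $\sigma\in(0,\rho)$ and a point $(a,b)\in A\times B$. Set
$(x,y)=(a,b)$.

\smallskip
\textbf{Step 1:} Compute $(\bar x,\bar y)$ and $m$ as in \eqref{m}.

\smallskip
\textbf{Step 2:} If $m\ge c$, replace $x$ by $P_A(x-d(f(\cdot,\bar y),x,c))$;
this is an \emph{$x$-move}. Otherwise replace $y$ by
$P_B(y-d(-f(\bar x,\cdot),y,-c))$; this is a \emph{$y$-move}. Go to
\textbf{Step 1}.
\end{algo}

An iteration uses at most three evaluations. For $R>0$ we put
$N(R,\sigma)=\lfloor16R^2/\sigma^2\rfloor+1$.

\begin{Proposition}\label{test}
Consider a run of Algorithm \ref{switch}.
\begin{itemize}
\item[\rm(i)] If $A\subseteq\BB(a,R)$ and $N(R,\sigma)$ $x$-moves occur, then
$V(A,B)>c-2\delta$.
\item[\rm(ii)] If $B\subseteq\BB(b,R)$ and $N(R,\sigma)$ $y$-moves occur, then
$V(A,B)<c+2\delta$.
\end{itemize}
\end{Proposition}

\begin{proof}
Suppose that $V(A,B)\le c-2\delta$. Then some $p\in A$ satisfies
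$f(p,\cdot)\le c-2\delta$ on $B$. By Lemma \ref{predict}, condition
\eqref{above} holds for $h=f(\cdot,\bar y)$ at every $x$-move. By Lemma
\ref{move}, every such move lowers $\|x-p\|^2$ by at least $\sigma^2/16$. This
quantity is initially at most $R^2$, so fewer than $N(R,\sigma)$ $x$-moves
occur. Part (ii) follows in the same way from the max-min formula in
Proposition \ref{sion}.
\end{proof}

When both inclusions hold, a \emph{test at level $c$} means running Algorithm
\ref{switch} until one player has moved $N(R,\sigma)$ times. It costs at most
$6N(R,\sigma)$ evaluations and certifies one of the two inequalities. We use
tests first to estimate $v^*$. Put
$$
\Gamma:=(D/\rho)^2\log(2+D/\rho),
$$
with $\Gamma=0$ if $\rho=+\infty$.

\begin{Proposition}\label{bracket}
Let $\sigma\le D$. With $O(D^2/\sigma^2+\Gamma)$ evaluations one can compute
numbers $\ell\le v^*\le u$ with $u-\ell\le2\delta$.
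\end{Proposition}

\begin{proof}
The subgame $(X(x_0,D),Y(y_0,D))$ contains $(x^*,y^*)$, so its value is $v^*$.
Lemma \ref{predict} at $(x_0,y_0)$ gives $|v^*-m|\le LD^2$.

Suppose we know that $|v^*-c|\le\omega$, where $\delta<\omega\le LD^2$. Perform
a test at level $c$ with $R=D$ and parameter
$\sigma'=\min\{\rho/2,\sqrt{\omega/(4L)}\}$. It certifies $v^*>c-\omega/2$ or
$v^*<c+\omega/2$, and so gives an enclosing interval of half-length
$3\omega/4$. We start with $\omega=LD^2$ and repeat until $\omega\le\delta$.

A test with $\omega\le L\rho^2$ costs $O(LD^2/\omega)$. These costs form a
geometric series with sum $O(D^2/\sigma^2)$. There are $O(\log(2+D/\rho))$
tests with $\omega>L\rho^2$, and each costs $O(D^2/\rho^2)$.
\end{proof}

A test shows that a good strategy exists, but not where it lies. The next
result locates one, at the price of a small loss in the level.

\begin{Proposition}\label{locate}
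Let $(A,B)$ be a subgame with $a\in A\subseteq\BB(a,R)$ and
$b\in B\subseteq\BB(b,R)$, and let $j\ge1$ be an integer. Each of the following
tasks can be done with at most $42jN(R,\sigma)$ evaluations.
\begin{itemize}
\item[\rm(i)] Given $u\ge V(A,B)$, find $a'\in A$ with
$V(A\cap\BB(a',2^{-j}R),B)\le u+28j\delta$.
\item[\rm(ii)] Given $\ell\le V(A,B)$, find $b'\in B$ with
$V(A,B\cap\BB(b',2^{-j}R))\ge\ell-28j\delta$.
\end{itemize}
\end{Proposition}

\begin{proof}
It suffices to prove (i), since (ii) follows by exchanging the players and
replacing $f$ by $-f$. Put $\beta=2/\sqrt5$ and $N=N(R,\sigma)$. We describe
one \emph{round}. It receives $\tilde a\in A$, $r\in(0,R]$ and $\tilde u$ with
$V(A\cap\BB(\tilde a,r),B)\le\tilde u$, and returns $\tilde a^+\in A$ with
\begin{equation}\label{round}
V(A\cap\BB(\tilde a^+,\beta r),B)\le\tilde u+4\delta.
\end{equation}
Run Algorithm \ref{switch} on $(A',B)$, where $A'=A\cap\BB(\tilde a,\beta r)$,
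from $(\tilde a,b)$ and at level $c=\tilde u+2\delta$. Stop as soon as $N$
$y$-moves have occurred or $\|x-\tilde a\|=\beta r$.

Choose $p\in A\cap\BB(\tilde a,r)$ with $f(p,\cdot)\le c-2\delta$ on $B$. This
point need not belong to $A'$. However, if an $x$-move ends at a point $x^+$
with $\|x^+-\tilde a\|<\beta r$, then $x^++t(p-x^+)\in A'$ for small $t>0$, and
Lemma \ref{move} applies. Hence there are fewer than $N$ such moves, and they
preserve the inequality $\|x-p\|\le r$. The run therefore stops after at most
$2N$ iterations.

If it stops after $N$ $y$-moves, Proposition \ref{test}(ii) gives
\eqref{round} with $\tilde a^+=\tilde a$.

Otherwise the last $x$-move ends at a point $x^+$ with
$\|x^+-\tilde a\|=\beta r$. If $\ip{x^+-\tilde a}{p-x^+}<0$, then again
$x^++t(p-x^+)\in A'$ for small $t>0$, and Lemma \ref{move} gives
$\|x^+-p\|\le r$. If $\ip{x^+-\tilde a}{p-x^+}\ge0$, then expanding
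$\|(p-x^+)+(x^+-\tilde a)\|^2$ gives $\|x^+-p\|\le\|p-\tilde a\|\le r$. In both
cases the midpoint $\tilde a^+=(\tilde a+x^+)/2\in A$ satisfies
$$
\|\tilde a^+-p\|^2=\tfrac12\|\tilde a-p\|^2+\tfrac12\|x^+-p\|^2
-\tfrac14\beta^2r^2\le\tfrac45r^2=\beta^2r^2.
$$
So \eqref{round} holds, as witnessed by $p$.

Starting from $(\tilde a,r,\tilde u)=(a,R,u)$, perform $7j$ rounds. Since
$\beta^7<1/2$, this proves (i).
\end{proof}

\section{The switching algorithm with shrinking balls}\label{sec:alg}

To motivate the algorithm, consider the local gap
$$
G_R(a,b)=\max_{y\in Y(b,R)}f(a,y)-\min_{x\in X(a,R)}f(x,b).
$$
If $(a^\circ,b^\circ)$ is a saddle point on $X(a,R/2)\times Y(b,R/2)$, then the
inclusions between the balls give
$$
G_{R/2}(a^\circ,b)+G_{R/2}(a,b^\circ)\le G_R(a,b).
$$
Thus we can halve the radius without increasing $G_R/R$ by moving the centre of
only one player. At radius $R=\varepsilon/L$, a bound $G_R/R=O(\varepsilon)$
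yields a point with residual $O(\varepsilon)$.

Computing $(a^\circ,b^\circ)$ accurately in the first stages would cost
logarithmic factors. We therefore record only that good strategies exist within
a distance $r_k$ of the current centres. The ratio $r_k/R_k$ is a constant at
first, when stages are expensive, and decreases as they become cheap.

\begin{algo}\label{outer}
\textbf{Initialization:} Choose an integer $K\ge0$ with $2^{-K/2}D<\rho$. For
$k\ge0$ put
$$
r_k=4^{-k}D,\qquad R_k=2^{-k}D+4r_k,\qquad
\sigma_k=3^{-k/2}2^{-K/2}D,\qquad\delta_k=L\sigma_k^2.
$$
Compute $\ell_0\le v^*\le u_0$ by Proposition \ref{bracket} with
$\sigma=\sigma_0$. Set $(a_0,b_0)=(x_0,y_0)$ and $k=0$.

\smallskip
\textbf{Step 1:} If $k=K$, put $w=(a_K,b_K)$, return
$\hat w=P_C(w-F(w)/L)$ and STOP.

\smallskip
\textbf{Step 2:} Put $A=X(a_k,R_k/2)$, $B=Y(b_k,R_k/2)$ and
$c=(\ell_k+u_k)/2$. Test $(A,B)$ at level $c$ from $(a_k,b_k)$, with $R=R_k$
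and $\sigma=\sigma_k$. If the test certifies $V(A,B)<c+2\delta_k$, put
$$
(A',B',u)=(A,B,c+2\delta_k),\qquad
(A'',B'',\ell)=(X(a_k,R_k),Y(b_k,r_k),\ell_k).
$$
If it certifies $V(A,B)>c-2\delta_k$, put
$$
(A',B',u)=(X(a_k,r_k),Y(b_k,R_k),u_k),\qquad
(A'',B'',\ell)=(A,B,c-2\delta_k).
$$

\textbf{Step 3:} Use Proposition \ref{locate} with centres $(a_k,b_k)$,
$R=R_k$, $\sigma=\sigma_k$ and $j=k+5$. Apply part (i) to $(A',B',u)$ to obtain
$a_{k+1}\in A'$, and part (ii) to $(A'',B'',\ell)$ to obtain $b_{k+1}\in B''$.
Set
$$
u_{k+1}=u+28(k+5)\delta_k,\qquad\ell_{k+1}=\ell-28(k+5)\delta_k.
$$
Increase $k$ by one and go to \textbf{Step 1}.
\end{algo}

The radii satisfy
\begin{equation}\label{radii}
R_{k+1}+r_k=\tfrac12R_k,\qquad r_k\le\tfrac14R_k,\qquad
2^{-k}D\le R_k\le5\cdot2^{-k}D,\qquad2^{-(k+5)}R_k\le r_{k+1}.
\end{equation}

\begin{Proposition}\label{invariant}
Algorithm \ref{outer} is well defined, and for $0\le k\le K$
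\begin{equation}\label{inv}
V(X(a_k,r_k),Y(b_k,R_k))\le u_k,\qquad V(X(a_k,R_k),Y(b_k,r_k))\ge\ell_k.
\end{equation}
Moreover, $0\le u_k-\ell_k\le2400\cdot2^{-k}\delta_0$, and every point of
$[\ell_k,u_k]$ is within $O(\delta_0)$ of $v^*$.
\end{Proposition}

\begin{proof}
For $k=0$, the inequalities \eqref{inv} are witnessed by $x^*$ and $y^*$.
Assume that they hold for some $k<K$. In both cases of Step 2 we have
$V(A',B')\le u$ and $V(A'',B'')\ge\ell$, so Step 3 can be executed. By
Proposition \ref{locate}, the last relation in \eqref{radii} and the
monotonicity of $V$,
$$
V(X(a_{k+1},r_{k+1}),B')\le u_{k+1},\qquad
V(A'',Y(b_{k+1},r_{k+1}))\ge\ell_{k+1}.
$$
To obtain \eqref{inv} for $k+1$, it remains to check that
$$
Y(b_{k+1},R_{k+1})\subseteq B'\qquad\text{and}\qquad
X(a_{k+1},R_{k+1})\subseteq A''.
$$
In the first case of Step 2 we have $\|b_{k+1}-b_k\|\le r_k$ and
$\|a_{k+1}-a_k\|\le R_k/2$. The inclusions then follow from
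$R_{k+1}+r_k=R_k/2$ and $R_{k+1}+R_k/2\le R_k$. The second case is symmetric.

In both cases
$$
u_{k+1}-\ell_{k+1}=\tfrac12(u_k-\ell_k)+\big(2+56(k+5)\big)\delta_k.
$$
Since $\delta_i=3^{-i}\delta_0$ and $\sum_{i\ge0}(i+5)(2/3)^i=21$, we obtain
$$
0\le2^k(u_k-\ell_k)\le2\delta_0+114\,\delta_0\sum_{i\ge0}(i+5)(2/3)^i
\le2400\,\delta_0.
$$
Finally, $c\in[\ell_k,u_k]$ implies $u_{k+1}\le u_k+29(k+5)\delta_k$ and
$\ell_{k+1}\ge\ell_k-29(k+5)\delta_k$. These increments have sum $O(\delta_0)$,
which proves the last assertion.
\end{proof}

We can now prove the main result.

\begin{Theorem}\label{main}
Assume {\rm(A1)--(A3)}. Algorithm \ref{outer} uses $O(2^K+\Gamma)$ evaluations
and returns $\hat w\in C$ with
$$
\res(\hat w)=O(2^{-K}LD),\qquad|f(\hat w)-v^*|=O(2^{-K}LD^2).
$$
Consequently, for every $\varepsilon>0$, a point $\hat w\in C$ with
$\res(\hat w)\le\varepsilon$ and $|f(\hat w)-v^*|\le\varepsilon D$ can be found
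with
$$
O\Big(1+\frac{LD}{\varepsilon}
+\frac{D^2}{\rho^2}\log\Big(2+\frac D\rho\Big)\Big)
$$
evaluations.
\end{Theorem}

\begin{proof}
\emph{Cost.} The initialization costs $O(2^K+\Gamma)$. Stage $k$ costs
$O((k+5)N(R_k,\sigma_k))$, and by \eqref{radii}
$$
N(R_k,\sigma_k)\le400\cdot2^K(3/4)^k+1.
$$
The sum over $k<K$ is $O(2^K+K^2)=O(2^K)$.

\emph{Residual.} Write $w=(a,b)=(a_K,b_K)$, $r=r_K$ and $R=R_K$. By
\eqref{inv} and Proposition \ref{sion}, there is
$\pi=(p,q)\in X(a,r)\times Y(b,r)$ such that
\begin{equation}\label{witness}
f(p,y)\le u_K\quad\text{and}\quad f(x,q)\ge\ell_K
\qquad\forall(x,y)\in X(a,R)\times Y(b,R).
\end{equation}
Proposition \ref{invariant} gives
$u_K-\ell_K\le2400\cdot4^{-K}LD^2\le2400LR^2$. Subtracting the two inequalities
in \eqref{witness} and using \eqref{taylor} at $w$, we get
\begin{equation}\label{lingap}
\ip{F(w)}{\pi-\zeta}\le u_K-\ell_K+L(r^2+R^2)\le2402LR^2
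\qquad\forall\zeta\in X(a,R)\times Y(b,R).
\end{equation}
Put $s=\|\pi-\hat w\|$ and $t=R/\max\{R,2s\}$. Then $0<t\le1$ and $ts\le R/2$,
so $\zeta=\pi+t(\hat w-\pi)$ is admissible in \eqref{lingap}. Using also
\eqref{proj} and $\|w-\pi\|\le R$, we obtain
\begin{equation}\label{sandwich}
Ls(s-R)\le L\ip{w-\hat w}{\pi-\hat w}\le\ip{F(w)}{\pi-\hat w}\le2402LR^2/t.
\end{equation}
If $s>R/2$, this gives $s-R\le4804R$. In every case, therefore, $s=O(R)$,
$1/t=O(1)$ and $\|w-\hat w\|=O(R)$. By \eqref{proj},
\begin{equation}\label{cert}
L(w-\hat w)+F(\hat w)-F(w)\in F(\hat w)+N_C(\hat w).
\end{equation}
Hence $\res(\hat w)\le2L\|w-\hat w\|=O(LR)=O(2^{-K}LD)$.

\emph{Value.} Write $\hat w=(\hat x,\hat y)$,
$\alpha_1=\ip{\nabla_xf(w)}{p-\hat x}$ and
$\alpha_2=-\ip{\nabla_yf(w)}{q-\hat y}$. Applying \eqref{proj} to $X$ and $Y$
separately shows that $\alpha_1$ and $\alpha_2$ are both at least
$-Ls\|w-\hat w\|$. By \eqref{sandwich}, their sum is at most $2402LR^2/t$. Thus
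$|\alpha_1|+|\alpha_2|=O(LR^2)$, and \eqref{taylor} gives
$$
|f(\pi)-f(\hat w)|\le|\alpha_1-\alpha_2|
+\tfrac L2\big(\|\pi-w\|^2+\|\hat w-w\|^2\big)=O(LR^2).
$$
By \eqref{witness} we have $f(\pi)\in[\ell_K,u_K]$, so
$|f(\pi)-v^*|=O(\delta_0)$. Since $LR^2\le25\delta_0$ and
$\delta_0=2^{-K}LD^2$, the estimate of the value follows.

For the last assertion, take the least admissible $K$ for which the two bounds
are at most $\varepsilon$ and $\varepsilon D$, respectively. Then
$2^K=O(1+LD/\varepsilon+D^2/\rho^2)$.
\end{proof}

\begin{Remark}
Unlike Tseng's method, Algorithm \ref{outer} uses values of $f$, and it needs
$D$ and $\rho$ as well as $L$. It makes $O(1)$ projections per evaluation, each
onto the intersection of $X$ or $Y$ with at most two balls. These projections
do not involve $f$, and they are explicit for unconstrained problems. The
vector in \eqref{cert}, which certifies the residual, is the displacement of
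one Tseng step from $w$ with $\lambda=1/L$, multiplied by $-L$.
\end{Remark}

\begin{Example}\label{ex}
Let $X$ and $Y$ be bounded and $\rho<+\infty$. Let $f=g/h$, where $g$ is
convex-concave with Lipschitz gradient, and $h$ is continuous, affine in each
variable and bounded below by a positive constant on $X_\rho\times Y_\rho$. Then
(A1) holds. For fixed $(x,y)$ and $c=f(x,y)$, the convex function
$g(\cdot,y)-c\,h(\cdot,y)$ vanishes at $x$ and has gradient
$h(x,y)\nabla_xf(x,y)$ there. This gives \eqref{pc} for $f(\cdot,y)$, and the
second variable is treated in the same way. So (A2) holds, and (A3) holds for a
suitable $D$ by Proposition \ref{sion}. This class contains the ratio games.

For instance, $f(x,y)=xy/(2+x)$ on $[-1,1]^2$, with $\rho=1/2$, has the unique
saddle point $w^*=0$. Yet
$$
\ip{F(w)}{w-w^*}=-\frac{x^2y}{(2+x)^2}<0\qquad\text{for }x\ne0,\ y>0.
$$
Hence $F$ is not pseudo-monotone and there is no Minty solution.

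When $Y$ is a single point, Theorem \ref{main} applies to constrained
pseudo-convex minimization, as considered in \cite[Example 3.1]{BCV}, provided
that the objective is pseudo-convex on some $X_\rho$.
\end{Example}

We turn to linear convergence. Consider, for some $\gamma\in(0,L]$, the
quadratic growth condition
\begin{equation}\label{growth}
f(x,y^*)\ge v^*+\tfrac\gamma2\|x-x^*\|^2,\qquad
f(x^*,y)\le v^*-\tfrac\gamma2\|y-y^*\|^2\qquad\forall(x,y)\in C.
\end{equation}
Integration along segments shows that it holds if $\nabla_xf(\cdot,y^*)$ and
$-\nabla_yf(x^*,\cdot)$ are $\gamma$-strongly pseudo-monotone on $X$ and $Y$ in
the sense of \cite[Definition 1.1]{BCV}. No such property of $F$ is required.

\begin{Theorem}\label{linear}
Assume {\rm(A1)--(A3)}, \eqref{growth} and $\rho\ge D$. For every integer
$n\ge1$, a point $(a,b)\in C$ with $\|a-x^*\|\le2^{-n}D$ and
$\|b-y^*\|\le2^{-n}D$ can be found with $O(nL/\gamma)$ evaluations.
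\end{Theorem}

\begin{proof}
By restarting, it suffices to treat $n=1$. Put $\sigma^2=\gamma D^2/(2000L)$,
$A=X(x_0,D)$ and $B=Y(y_0,D)$. Proposition \ref{bracket} gives
$u\in[v^*,v^*+2\delta]$. Proposition \ref{locate}(i), with $R=D$ and $j=2$,
then gives $a\in A$ such that some $p\in X(a,D/4)$ satisfies
$f(p,\cdot)\le v^*+58\delta$ on $B$. Since $y^*\in B$, \eqref{growth} yields
$\|p-x^*\|^2\le116\delta/\gamma\le D^2/16$. Hence $\|a-x^*\|\le D/2$. The point
$b$ is found symmetrically. The cost is $O(D^2/\sigma^2+\Gamma)=O(L/\gamma)$.
\end{proof}

\section{Lower complexity bounds}\label{sec:lower}

In this section a \emph{deterministic method} knows the feasible sets and the
constants. It chooses each query point, and its output, as an arbitrary function
of the previous answers. Both proofs use a resisting oracle \cite{NY}. The
first bound is essentially known (see \cite{OuyangXu,YoonRyu}), and we include
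a short proof in our setting.

\begin{Theorem}\label{lower1}
Let $X=Y=\ell_2$, $x_0=y_0=0$ and $L,D>0$. For every deterministic method using
$N$ evaluations, there is a function $f$, affine in each variable and
satisfying {\rm(A1)--(A3)} with $\rho=+\infty$, for which the output has
residual at least $LD/(2N+2)$.
\end{Theorem}

\begin{proof}
Put $n=N+1$, and regard the output as the $n$-th query. For orthonormal systems
$(p_i)_{i=1}^n$ and $(q_i)_{i=1}^n$ define
$$
f(x,y)=\frac L2\sum_{i=1}^n\ip{q_i}{y}\big(\xi_i(x)-\xi_{i-1}(x)\big),\qquad
\xi_0\equiv\frac{D}{\sqrt n},\quad\xi_i(x)=\ip{p_i}{x}\ \ (i\ge1).
$$
Its gradient is $L$-Lipschitz, and $(\xi_0\sum_ip_i,0)$ is a saddle point of
norm $D$. On receiving the $k$-th query, choose $p_k$ and $q_k$ orthogonal to
the respective components of all queries made so far. Then the $k$-th answer
depends only on $p_i,q_i$ with $i\le k$, so the construction is consistent. At
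the output we have $\xi_n=0$, so the $n$ differences $\xi_i-\xi_{i-1}$ have sum
$-D/\sqrt n$. The Cauchy--Schwarz inequality gives
$\|\nabla_yf\|\ge LD/(2n)$.
\end{proof}

The second bound concerns the role of $\rho$. It holds already for minimization
at a fixed accuracy. The use of a locally smoothed maximum follows \cite{GN}.

\begin{Theorem}\label{lower2}
Let $N\ge2$ and $\rho=1/(60\sqrt N)$. There is a polytope $X\subseteq\R^{26N}$
of diameter at most $3$ with the following property. For every deterministic
method which uses $N$ evaluations at points of $X_1$ and returns $\hat x\in X$,
there is a function $h$, with $1$-Lipschitz gradient on $X_1$ and pseudo-convex
on $X_\rho$, such that
$$
h(\hat x)-\min_Xh\ge10^{-4}.
$$
\end{Theorem}

\begin{proof}
\emph{The polytope.} Put $n=2N$. Two independent uniformly random vectors in
$\{\pm(12n)^{-1/2}\}^{12n}$ have inner product above $1/2$ with probability at
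most $e^{-3n/2}<4^{-n}$, by Hoeffding's inequality. Hence there are unit
vectors $\varphi(s)\in\R^{12n}$, indexed by $s\in\{\pm1\}^n$, whose pairwise
inner products are at most $1/2$. Write $x=(\xi,z)\in\R^n\times\R^{12n}$, and
let $X$ be the convex hull of the points $(s/\sqrt n,\varphi(s))$. Its diameter
is at most $2\sqrt2$.

Fix $s$, and let $\mu$ be the weight of $(s/\sqrt n,\varphi(s))$ in a convex
combination representing $x\in X$. Then
$1-\|z-\varphi(s)\|\le\ip{\varphi(s)}{z}\le(1+\mu)/2$ and
$\sqrt n\,s_i\xi_i\ge2\mu-1$. So $\|z-\varphi(s)\|\le1/8$ implies
$\sqrt n\,s_i\xi_i\ge1/2$ for all $i$. Since $\rho\sqrt n\le1/40$, we deduce
\begin{equation}\label{lock}
x\in X_\rho,\quad\|z-\varphi(s)\|\le\tfrac1{10}\qquad\Rightarrow\qquad
\sqrt n\,s_i\xi_i\ge\tfrac{19}{40}\quad\forall i.
\end{equation}

\emph{The functions.} Put $l_i(x)=\frac14-\sqrt n\,s_i\xi_i$ for $i\le n$, and
$l_{n+1}(x)=\|z-\varphi(s)\|^2$. All these functions are at most $9\sqrt n$ on
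$X_1$. Let $\kappa=1/(72\sqrt n)$ and $\theta=\kappa^{n+1}$. Let
$\zeta_1,\dots,\zeta_{n+1}$ be independent random variables with a smooth even
density supported in $[-\theta,\theta]$. Define
$$
Q_s(x)=\mathbb E\max_{1\le i\le n+1}\big(\kappa^il_i(x)+\zeta_i\big),\qquad
h_s=\eta Q_s-\big(\tfrac1{100}-l_{n+1}\big)_+^2,
$$
where $t_+=\max\{t,0\}$. The function $Q_s$ is smooth and convex, and
$Q_s\ge\theta l_{n+1}\ge0$. The second term of $h_s$ has a
$\frac{8}{100}$-Lipschitz gradient. We can therefore fix $\eta>0$ so that all
the functions $h_s$ have $1$-Lipschitz gradient on $X_1$.

If $x\in X_\rho$ and $l_{n+1}(x)\le1/100$, then \eqref{lock} gives
$\kappa^il_i(x)<-\kappa^n/5<-2\theta$ for $i\le n$, and hence
$Q_s(x)=\theta l_{n+1}(x)$. It follows that on all of $X_\rho$
$$
h_s=\chi\circ Q_s,\qquad
\chi(t)=\eta t-\big(\tfrac1{100}-t/\theta\big)_+^2.
$$
Since $\chi'>0$ and $Q_s$ is convex, $h_s$ is pseudo-convex on $X_\rho$. It
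equals $-10^{-4}$ at $(s/\sqrt n,\varphi(s))$. It equals $\eta Q_s\ge0$ outside
the closed set $W_s=\{x:\|z-\varphi(s)\|\le1/10\}$. The sets $W_s$ are pairwise
disjoint.

\emph{The oracle.} At the $k$-th query $x^k=(\xi^k,z^k)$, choose $s_k$ with
$s_k\xi^k_k\le0$. Then $\kappa^kl_k(x^k)\ge\kappa^k/4$, whereas
$\kappa^il_i(x^k)\le\kappa^k/8$ for all $i>k$, whatever the remaining signs
are. As $\kappa^k/8>2\theta$, the function $Q_s$ near $x^k$ depends only on
$s_1,\dots,s_k$. We answer with the value and the gradient of $\eta Q_s$.

After $N$ queries, $2^N>N+1$ sign vectors remain. Choose one for which $W_s$
contains none of the queries and does not contain $\hat x$. All answers then
agree with $h=h_s$, and $h(\hat x)\ge0$.
\end{proof}

Thus the estimate of the value in Theorem \ref{main} requires
$\Omega(\rho^{-2})$ evaluations, even when $L$, $D$ and $\varepsilon$ are fixed
constants. If the objective is only known to be pseudo-convex on some open set
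containing $X$, the number of evaluations needed for this estimate can grow
linearly with the dimension.

\section{Conclusions and further research}

We studied the variational inequality of a minimax problem whose objective has
a Lipschitz gradient and is pseudo-convex-pseudo-concave up to a fixed distance
from the feasible sets. As $\varepsilon\to0$, its deterministic dimension-free
complexity for residual $\varepsilon$ is $\Theta(LD/\varepsilon)$, the same as
for convex-concave problems. Sion's theorem, applied on shrinking balls, takes
over the role that monotonicity plays in the usual analysis.

Several questions are not settled here. Theorem \ref{lower2} concerns the
objective value, and we do not know whether the residual alone admits the bound
$O(LD/\varepsilon)$ when (A2) holds only on $X$ and $Y$. We also do not know
whether the logarithm in $\Gamma$ is needed, or whether the same order can be
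reached using $F$ alone, without values of $f$. Finally, our absolute constants
are large, and a single-loop version or an underlying dynamical system would be
of interest for computation.

\begin{thebibliography}{99}

\bibitem{AllenZhu} {\sc Allen-Zhu, Z.}: \emph{How to make the gradients small
stochastically: even faster convex and nonconvex SGD}, NeurIPS (2018).

\bibitem{BCCH} {\sc Bernasconi, M., Castiglioni, M., Celli, A. and Hollender,
A.}: \emph{Min-max optimization requires exponentially many queries},
arXiv:2605.13806 (2026).

\bibitem{BSCB} {\sc B\"ohm, A., Sedlmayer, M., Csetnek, E. R. and Bo\c t,
R. I.}: \emph{Two steps at a time---taking GAN training in stride with Tseng's
method}, SIAM J. Math. Data Sci. 4 (2022), pp. 750--771.

\bibitem{BCV} {\sc Bo\c t, R. I., Csetnek, E. R. and Vuong, P. T.}: \emph{The
forward-backward-forward method from continuous and discrete perspective for
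pseudo-monotone variational inequalities in Hilbert spaces}, European J. Oper.
Res. 287 (2020), pp. 49--60; arXiv:1808.08084.

\bibitem{BowlingVeloso} {\sc Bowling, M. and Veloso, M.}: \emph{Multiagent
learning using a variable learning rate}, Artificial Intelligence 136 (2002),
pp. 215--250.

\bibitem{COZ} {\sc Cai, Y., Oikonomou, A. and Zheng, W.}: \emph{Accelerated
algorithms for constrained nonconvex-nonconcave min-max optimization and
comonotone inclusion}, ICML (2024).

\bibitem{ChenLuo} {\sc Chen, L. and Luo, L.}: \emph{Near-optimal algorithms for
making the gradient small in stochastic minimax optimization},
arXiv:2208.05925 (2022).

\bibitem{DangLan} {\sc Dang, C. D. and Lan, G.}: \emph{On the convergence
properties of non-Euclidean extragradient methods for variational inequalities
with generalized monotone operators}, Comput. Optim. Appl. 60 (2015),
pp. 277--310.

\bibitem{DFG} {\sc Daskalakis, C., Foster, D. J. and Golowich, N.}:
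\emph{Independent policy gradient methods for competitive reinforcement
learning}, NeurIPS (2020); arXiv:2101.04233.

\bibitem{Diakonikolas} {\sc Diakonikolas, J.}: \emph{Halpern iteration for
near-optimal and parameter-free monotone inclusion and strong solutions to
variational inequalities}, COLT (2020).

\bibitem{DDJ} {\sc Diakonikolas, J., Daskalakis, C. and Jordan, M. I.}:
\emph{Efficient methods for structured nonconvex-nonconcave min-max
optimization}, AISTATS (2021); arXiv:2011.00364.

\bibitem{GN} {\sc Guzm\'an, C. and Nemirovski, A.}: \emph{On lower complexity
bounds for large-scale smooth convex optimization}, J. Complexity 31 (2015),
pp. 1--14.

\bibitem{Kiwiel} {\sc Kiwiel, K. C.}: \emph{Convergence and efficiency of
subgradient methods for quasiconvex minimization}, Math. Program. 90 (2001),
pp. 1--25.

\bibitem{LOZ} {\sc Lan, G., Ouyang, Y. and Zhang, Z.}: \emph{Optimal and
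parameter-free gradient minimization methods for convex and nonconvex
optimization}, arXiv:2310.12139 (2023).

\bibitem{LeeKim} {\sc Lee, S. and Kim, D.}: \emph{Fast extra gradient methods
for smooth structured nonconvex-nonconcave minimax problems}, NeurIPS (2021).

\bibitem{Mangasarian} {\sc Mangasarian, O. L.}: \emph{Pseudo-convex functions},
J. SIAM Control Ser. A 3 (1965), pp. 281--290.

\bibitem{Nemirovski} {\sc Nemirovski, A.}: \emph{Prox-method with rate of
convergence $O(1/t)$ for variational inequalities with Lipschitz continuous
monotone operators and smooth convex-concave saddle point problems}, SIAM J.
Optim. 15 (2004), pp. 229--251.

\bibitem{NY} {\sc Nemirovsky, A. S. and Yudin, D. B.}: \emph{Problem Complexity
and Method Efficiency in Optimization}, Wiley, New York (1983).

\bibitem{Nesterov} {\sc Nesterov, Yu. E.}: \emph{Minimization methods for
nonsmooth convex and quasiconvex functions}, Ekonomika i Mat. Metody 20 (1984),
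pp. 519--531.

\bibitem{OuyangXu} {\sc Ouyang, Y. and Xu, Y.}: \emph{Lower complexity bounds
of first-order methods for convex-concave bilinear saddle-point problems},
Math. Program. 185 (2021), pp. 1--35; arXiv:1808.02901.

\bibitem{Pethick} {\sc Pethick, T., Latafat, P., Patrinos, P., Fercoq, O. and
Cevher, V.}: \emph{Escaping limit cycles: global convergence for constrained
nonconvex-nonconcave minimax problems}, ICLR (2022); arXiv: 2302.09831.

\bibitem{Polyak} {\sc Polyak, B. T.}: \emph{A general method of solving
extremum problems}, Soviet Math. Dokl. 8 (1967), pp. 593--597.

\bibitem{Sion} {\sc Sion, M.}: \emph{On general minimax theorems}, Pacific J.
Math. 8 (1958), pp. 171--176.

\bibitem{Tseng} {\sc Tseng, P.}: \emph{A modified forward-backward splitting
method for maximal monotone mappings}, SIAM J. Control Optim. 38 (2000),
pp. 431--446.

\bibitem{YoonRyu} {\sc Yoon, T. and Ryu, E. K.}: \emph{Accelerated algorithms
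for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared
gradient norm}, ICML (2021).

\bibitem{ZZS} {\sc Zhang, P., Zhang, J. and Sra, S.}: \emph{Sion's minimax
theorem in geodesic metric spaces and a Riemannian extragradient algorithm},
arXiv:2202.06950 (2022).

\end{thebibliography}
\end{document}
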